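# Super-Resolution of Unknown Band Edges from Chirped Power Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**—Power-based estimators of an occupied band usually assume that its edges lie on the FFT grid. We ask how accurately an edge can be located when they do not. For $N$ samples of a flat-band Gaussian signal with signal-to-noise ratio (SNR) $\gamma$, we show that the minimax error is of order $1/\min\{\log(1+\gamma),N\}$ frequency bins, uniformly over all SNRs bounded away from zero. When $\log(1+\gamma)=o(N)$, we also determine the sharp constant. Both results are attained without knowledge of the SNR or of the other edge. The key observation is that the likelihood formula of the on-grid model becomes locally exact off the grid once the samples are multiplied by an explicit logarithmic chirp. Without the chirp, exhaustive maximization of the same formula has an error of order at least $\gamma/\log\gamma$ bins at high SNR.

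## I. Introduction

A receiver that shares spectrum must find out where an occupied band ends. Rasteh and Rangan [1] model the powers in $N$ frequency bins as independent exponential variables whose mean is raised on an unknown interval. They derive a generalized likelihood ratio test (GLRT) and a binary search that recovers the interval to within $o(N)$ bins. In their model, each bin is either fully occupied or empty. They set super-resolution aside and leave signals that are not aligned with the bins to future work.

For a stationary signal, the edges are real numbers and energy leaks into every bin. In this paper, we ask: *to what fraction of a bin can the edge of a strong signal be located, and can the statistic of [1] be made to achieve it?* For a pure tone, the frequency error decays as $\mathrm{SNR}^{-1/2}$ [2]. For a band edge, we find that halving the error requires squaring the SNR.

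The paper makes four contributions.

- *Off-grid likelihood:* After the samples are multiplied by a closed-form chirp, the summand in the likelihood of [1] approximates the true score of the edge. The Fisher information is close to $\log^2(1+\gamma)$. Both statements are non-asymptotic (Theorem 2).
- *Resolution at every SNR:* The minimax error is of order $1/\min\{\log(1+\gamma),N\}$ bins. An explicit algorithm attains this order without knowing the SNR (Theorem 3).
- *Sharp constant:* When $\log(1+\gamma)=o(N)$, we identify the limit of the normalized error. At high SNR it is a universal constant, whatever the rate at which the SNR grows in this range (Theorem 4).
- *Failure of unchirped search:* The error of the exhaustive estimator of [1] diverges as the SNR increases (Theorem 5).

### Related Works

The model of [1] is extended to several signals in [3], again with aligned edges. The closest statistical work is by Taniguchi [4], who considers a *fixed* piecewise continuous spectrum. He shows that the likelihood for the jump locations is not locally asymptotically normal, derives limit laws on the scale of one bin, and finds that Bayes estimators are efficient. We do not claim these fixed-SNR conclusions as new, and our use of limiting likelihood ratios follows Ibragimov and Has'minskii [5]. To our knowledge, the resolution law in the SNR, its sharp constant for growing SNR, and the chirp estimator are new.

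Several of our tools come from orthogonal polynomials. The reproducing kernel at a jump of fixed height was computed by Foulquié Moreno, Martínez-Finkelshtein and Sousa [6]; see also [7]. Its diagonal value corresponds to the fixed-SNR limit of Theorem 2(a). Our chirp is the reproducing kernel of the classical pure-jump Fisher–Hartwig weight. Determinants with growing jumps are studied in [8], [9]. Comparing weights through a low-degree multiplier is a technique of [10], and passing from extremal values to kernels is Lubinsky's idea [11]. We prove directly the versions that we need, which are uniform in the jump height.

Finally, it is known that leakage damages periodogram likelihoods and that amplitude tapers help [12]. At a fixed SNR, our taper is asymptotically a pure phase.

## II. Problem Formulation

### A. Off-Grid Signal Model

Let $N$ be a power of two, and measure frequency in bins. For real $x$, put $e_x=N^{-1/2}(e^{2\pi ixt/N})_{t=0}^{N-1}$. We observe $N$ samples of a flat-band signal in white noise of unit power:
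$$
Y\sim\mathcal{CN}(0,\Sigma_{a,b}),\qquad \Sigma_{a,b}=I+\gamma\int_a^b e_xe_x^*\,dx. \tag{1}
$$
The power spectrum is the $N$-periodic extension of $w=1+\gamma1_{[a,b)}$. We write $p_{a,b}$ for the density of $Y$, and set
$$
L=\log(1+\gamma),\qquad X_n=|e_n^*Y|^2 .
$$
Replacing the integral in (1) by a sum over integers gives the model of [1]. Its log likelihood ratio for an interval $S$ is
$$
J(S,\gamma)=\sum_{n\in S}\Big[\frac{\gamma}{1+\gamma}X_n-L\Big]. \tag{2}
$$

### B. Minimax Error

Fix $0<\eta\le1/4$ and $\gamma_0>0$. As in the consistency theorem of [1], the signal occupies a non-vanishing fraction of the spectrum:
$$
\Theta_N=\{(a,b):\ \eta N\le a,\ \ a+\eta N\le b\le(1-\eta)N\}.
$$
Conjugating $Y$ exchanges the two edges, so it suffices to estimate $b$. Define
$$
\rho_N(\gamma)=\inf_{\hat b}\ \sup_{(a,b)\in\Theta_N}\big(\mathbb E(\hat b-b)^2\big)^{1/2},
$$
where $\hat b$ may be any function of $Y$ and $\gamma$.

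Throughout, $K$ denotes positive constants that depend only on $\eta$ and $\gamma_0$ and may change from line to line.

## III. Likelihood Function

### A. The Chirp Taper

For a vector $v$, let $\hat v(\theta)=\sum_tv_te^{-it\theta}$. Given $L>0$, put
$$
\nu=\frac{L}{2\pi},\qquad \beta=\frac{1-e^{-L}}{L},\qquad M=\Big\lceil\frac{2\pi L}{\eta^2}\Big\rceil .
$$
Suppose $M\le N/2$, and let $n=N-M$. Define a chirp and a short binomial filter by
$$
c_t=\prod_{j=1}^{t}\Big(1+\frac{i\nu}{j}\Big)\prod_{j=1}^{n-1-t}\Big(1-\frac{i\nu}{j}\Big),\qquad 0\le t<n, \tag{3}
$$
$$
g_{\pm}(\theta)=e^{-iM\theta/2}\Big(\cos\frac\theta2\pm\frac{\nu}{M}\sin\frac\theta2\Big)^M .
$$
Each $g_\pm$ is a polynomial of degree $M$ in $e^{-i\theta}$. The taper $h\in\mathbb C^N$ is defined by $\hat h=g_+\hat c/n$, and the *chirped power* is
$$
Q_L(x)=\frac N\beta\Big|\sum_{t=0}^{N-1}\bar h_tY_te^{-2\pi ixt/N}\Big|^2. \tag{4}
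$$

For a weight $f$ on the circle, write $\|v\|_f^2=\frac1{2\pi}\int f|\hat v|^2d\theta$. Let $\omega(\theta)=w(b+N\theta/2\pi)/(1+\gamma)$ be the normalized spectrum seen from the edge. Our first lemma shows that $h$ is nearly the minimum-variance filter at $b$.

**Lemma 1.** *Suppose $M\le N/2$ and $\eta/2\le(b-a)/N\le1-\eta/2$. Then $\hat h(0)=1$ and*
$$
\frac{\beta}{N+M}\le\min_{v\in\mathbb C^N,\ \hat v(0)=1}\|v\|_\omega^2\le\|h\|_\omega^2\le\frac{\beta}{N-M}. \tag{5}
$$

*Proof.* See Appendix A.

### B. Score and Fisher Information

**Theorem 2.** *Suppose $\eta/2\le(b-a)/N\le1-\eta/2$, and let $\mathcal I$ be the Fisher information for $b$.*

*(a) If $M\le N/2$, then $|\sqrt{\mathcal I}/L-1|\le M/N$.*

*(b) If $M\le N/2$, then*
$$
\mathbb E\Big|\partial_b\log p_{a,b}(Y)-L\Big(\frac{Q_L(b)}{1+\gamma}-1\Big)\Big|\le KL\sqrt{M/N}.
$$

*(c) For every $\gamma>0$, $\sqrt{\mathcal I}\le KN$.*

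*Proof.* See Appendix B.

To compare this with (2), put $\tilde X=LQ_L/\gamma$. The approximate score is then $\frac{\gamma}{1+\gamma}\tilde X(b)-L$, which is the summand of (2). Moreover, $\tilde X$ is the periodogram with taper $N\mu h_t$, where $\mu=L\sqrt{1+\gamma}/\gamma=\pi\nu/\sinh\pi\nu$.

For fixed $\gamma$, the filter $g_+$ is fixed and $g_+(0)=1$. Euler's products for $\sinh$ and $\Gamma$ then give $|\mu c_t|\le1$ and the bounded convergence
$$
N\mu h_{\lfloor\tau N\rfloor}\longrightarrow\exp\Big(\frac{iL}{2\pi}\log\frac{\tau}{1-\tau}\Big),\qquad0<\tau<1. \tag{6}
$$
Thus, rotating the phases of the samples before the Fourier transform makes the formula of [1] locally correct off the grid.

## IV. Edge Estimation Algorithm

### A. Description

The algorithm first finds the edge to within a few bins. It then looks for the leftmost frequency at which the chirped power is small, and finally averages the approximate likelihood.

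**Algorithm 1: Chirped Edge Estimation**

*Input:* Samples $Y$, margin $\eta$, and a window parameter $R\ge1$.

1. Let $B$ be the largest average of $X_n$ over the dyadic intervals whose length lies in $[\sqrt N,2\sqrt N)$. Let $\tilde L$ be the smallest positive multiple of $N^{-1/8}$ that is at least $\log B$. Put $L_*=\min\{\tilde L,\eta^2N/16\}$.
2. Let $[\tilde a,\tilde b)$ maximize $\sum_{n\in S}\big(X_n-(1+e^{\tilde L})/2\big)$ over nonempty integer intervals $S\subseteq[0,N)$.
3. Let $\check b$ minimize $L_*x+e^{-\tilde L}Q_{L_*}(x)$ over $x\in L_*^{-1}\mathbb Z$ with $|x-\tilde b|\le L_*+1/L_*$.
4. Return the mean $\hat b$ of the density proportional to $e^{\tilde J(x)}$ on $|x-\check b|\le R/L_*$, where
$$
\tilde J(x)=L_*\int_{\check b}^x\big(e^{-\tilde L}Q_{L_*}(y)-1\big)\,dy .
$$

For $N\ge16$, the cap on $L_*$ ensures that $M\le N/2$. The rounding in Step 1 is Le Cam's discretization device, which lets us analyze the taper as if it were deterministic.

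### B. Complexity

The powers $X_n$ and the taper cost $O(N\log N)$ operations. Steps 1 and 2 cost $O(N)$, the latter being a maximum subarray problem. Step 3 uses $O(1+L_*^2)$ evaluations of (4), each costing $O(N)$. Step 4 consists of scalar integrals over $2R/L_*$ bins. No covariance matrix is formed or inverted.

## V. Minimax Optimality of the Chirped Estimator

### A. Resolution at Every SNR

**Theorem 3.** *There is an $N_0=N_0(\eta,\gamma_0)$ such that, for all $N\ge N_0$ and all $\gamma\ge\gamma_0$,*
$$
\frac{1}{K\min\{L,N\}}\le\rho_N(\gamma)\le\sup_{\Theta_N}\big(\mathbb E|\check b-b|^4\big)^{1/4}\le\frac{K}{\min\{L,N\}} .
$$
*The lower bound holds even if $a$ is known.*

*Proof.* See Appendix C.

In cycles per sample, the error is of order $1/(NL)$ until the SNR is exponentially large in $N$. It then stays at order $1/N^2$, however weak the noise.

### B. The Sharp Constant

For $\gamma\in(0,\infty]$, let $\varphi_\gamma$ be the entire solution of
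$$
(s\varphi)''=\Big(1-\frac{\pi^2s}{L^2}\Big)\varphi,\qquad\varphi(0)=1, \tag{7}
$$
with $1/\infty=0$. In particular, $\varphi_\infty(s)=\sum_{k\ge0}s^k/(k!(k+1)!)$. Let $dW$ be standard circular complex white noise, and define
$$
U(r)=\int_{\mathbb R}\big(\gamma^{-1}+1_{\{s<0\}}\big)^{1/2}\varphi_\gamma(s-r)\,dW(s),\qquad Z(r)=\exp\int_0^r\big(|U(s)|^2-1\big)ds,
$$
$$
\xi=\frac{\int_{\mathbb R} rZ(r)\,dr}{\int_{\mathbb R} Z(r)\,dr},\qquad\kappa(\gamma)=(\mathbb E\xi^2)^{1/2}.
$$
The proof below shows that these quantities are well defined.

**Theorem 4.** *Suppose $\gamma_0\le\gamma_N\to\gamma\in(0,\infty]$ and $L_N=\log(1+\gamma_N)=o(N)$. Then $1\le\kappa(\gamma)<\infty$ and*
$$
\lim_{N\to\infty}L_N\,\rho_N(\gamma_N)=\kappa(\gamma).
$$
*The output of Algorithm 1 satisfies*
$$
\limsup_{N\to\infty}\ L_N\sup_{\Theta_N}\big(\mathbb E(\hat b-b)^2\big)^{1/2}\le\kappa(\gamma)+K/R .
$$

*Proof.* See Appendix D.

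The lower bound is again proved with $a$ and $\gamma_N$ known, so not knowing them costs nothing to first order. The high-SNR constant $\kappa(\infty)$ does not depend on any parameter of the problem.

## VI. Comparison to Exhaustive ML

The benchmark in [1] is exhaustive maximum likelihood (ML), which maximizes (2) over all intervals and all SNRs. Let $\hat b_{\rm ML}$ be the right endpoint of its output when the data follow (1).

**Theorem 5.** *There is an absolute constant $C$ such that, for every fixed $\gamma\ge1$, every integer $D\ge1$, and every sequence $(a,b)\in\Theta_N$,*
$$
\limsup_{N\to\infty}\ \mathbb P\big(|\hat b_{\rm ML}-b|\le D\big)\le CDL/\gamma .
$$

*Proof.* See Appendix E.

For large $\gamma$, take $D=\lfloor\gamma/(2CL)\rfloor$. The error of exhaustive ML is then of order at least $\gamma/L$ bins, with limiting probability at least one half. This exceeds the optimum by a factor of order $\gamma$. The reason is that (2) accepts a bin when its power exceeds about $L$, while the leakage $d$ bins outside the band has power of order $\gamma/d$.

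## VII. Conclusion

We have determined how finely an off-grid band edge can be located. The resolution improves logarithmically with the SNR and saturates at order $1/N$ of a bin. Power measurements suffice to attain it if the samples are chirped first. Our results are theoretical, and we have not evaluated $\kappa$ numerically. The sharp constant in the saturated regime remains open, as does the case of bands of width $o(N)$.

## Appendix A: Proof of Lemma 1

We first solve the extremal problem for the sawtooth weight $\sigma(\theta)=e^{\nu\theta}$ on $(-2\pi,0]$, extended periodically. In this step, the length $n$ in (3) is arbitrary. We have $\|v\|_\sigma^2=v^*Tv$, where
$$
T_{tj}=\frac{1-e^{-L}}{2\pi i\,(t-j-i\nu)} .
$$
Computing residues gives
$$
\prod_{j=0}^{n-1}\frac{z-j}{z-j-i\nu}=1+\sum_{j=0}^{n-1}\frac{i\nu c_j}{z-j-i\nu}.
$$
Setting $z=0,\dots,n-1$ shows that $Tc=\beta\mathbf 1$. The coefficient of $1/z$ at infinity shows that $\hat c(0)=n$. By Cauchy–Schwarz,
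$$
\min_{v\in\mathbb C^n,\ \hat v(0)=1}\|v\|_\sigma^2=\|c/n\|_\sigma^2=\beta/n. \tag{8}
$$

Next, let $q=\pm\nu/M$, so that $|q|\le\eta^2/(4\pi^2)$. For $|\theta|\le2\pi(1-\eta/2)$, concavity of the sine gives $|\sin(\theta/2)|\ge\eta|\theta|/(2\pi)$. Hence $\sin^2(\theta/2)\ge|q|\theta^2$. Since $|\theta-\sin\theta|\le\theta^2/2$ and $q^2\le1/2$,
$$
\Big(\cos\frac\theta2+q\sin\frac\theta2\Big)^2=1+q\sin\theta-(1-q^2)\sin^2\frac\theta2\le1+q\theta\le e^{q\theta}.
$$
Therefore $|g_\pm(\theta)|^2\le e^{\pm\nu\theta}$ in this range.

Put $\theta_0=2\pi(b-a)/N$. The period $(-\theta_0,2\pi-\theta_0)$ lies in the above range, and on it $\sigma=e^{\nu\theta}\omega$ almost everywhere. It follows that
$$
\omega|g_+|^2\le\sigma,\qquad\sigma|g_-|^2\le\omega .
$$
Note that $g_\pm(0)=1$. The first inequality and (8) give $\|h\|_\omega^2\le\beta/(N-M)$. If $\hat v(0)=1$, then $g_-\hat v$ is admissible in (8) with $n=N+M$. The second inequality then gives $\|v\|_\omega^2\ge\beta/(N+M)$. ∎

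## Appendix B: Proof of Theorem 2

Modulate the samples so that $b=0$. Let $k$ be the minimizer in (5), and put $m=\|k\|_\omega^2$. Since $v^*\Sigma v=(1+\gamma)\|v\|_\omega^2$, the vector $k$ is proportional to $\Sigma^{-1}e_0$, and
$$
\lambda:=\gamma e_0^*\Sigma^{-1}e_0=\frac{L\beta}{Nm}.
$$
Because $\partial_b\Sigma=\gamma e_0e_0^*$, we have $\lambda=\partial_b\log\det\Sigma$ and
$$
\partial_b\log p=\gamma|e_0^*\Sigma^{-1}Y|^2-\lambda=\lambda(|G|^2-1),\qquad G=\frac{k^*Y}{\sqrt{(1+\gamma)m}} . \tag{9}
$$
The variable $|G|^2$ is exponential with mean one, so $\mathcal I=\lambda^2$. Part (a) now follows from (5).

For (b), suppose that $\hat v(0)=1$ and $\|v\|_\omega^2\le(1+\epsilon)\beta/N$, where $M/N\le\epsilon\le1$. The minimizer $k$ is orthogonal to $v-k$, so
$$
\|v-k\|_\omega^2=\|v\|_\omega^2-m\le2\epsilon\beta/N .
$$
Also, $Nm/\beta=1+O(\epsilon)$ by (5). Hence
$$
\mathbb E|G_v-G|^2\le K\epsilon,\qquad G_v:=\Big(\frac{N}{\beta(1+\gamma)}\Big)^{1/2}v^*Y. \tag{10}
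$$
Take $v=h$ and $\epsilon=2M/N$, so that $|G_h|^2=Q_L(b)/(1+\gamma)$. Then (b) follows from (9), (10), part (a) and Cauchy–Schwarz.

For (c), let $\hat v(0)=1$. The function $|\hat v(\theta-\theta_0/2)|^2+|\hat v(-\theta-\theta_0/2)|^2$ is an even trigonometric polynomial. It therefore equals $P(\sin(\theta/2))$ for a polynomial $P$ of degree less than $2N$. With $y_0=\sin(\theta_0/4)\ge1/K$, we have $P\ge0$ on $[-y_0,y_0]$ and $P(y_0)\ge1$.

Markov's polynomial inequality gives $|P'|\le(2N)^2y_0^{-1}\max P$ on this interval. Consequently, $\int_{-y_0}^{y_0}P\ge y_0/(16N^2)$. Substituting $y=\sin(\theta/2)$ yields $\int_{-\theta_0}^0|\hat v|^2\ge1/(KN^2)$. Thus $m\ge1/(KN^2)$. Since $L\beta\le1$, we obtain $\lambda\le KN$. ∎

## Appendix C: Proof of Theorem 3

### A. Sums of Ordinary Powers

**Lemma 6.** *For every nonempty integer interval $S\subseteq[0,N)$ and every $t>0$,*
$$
\Big|\sum_{n\in S}(\mathbb EX_n-w(n))\Big|\le K(1+\gamma)\log(2|S|),
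$$
$$
\mathbb P\Big(\Big|\sum_{n\in S}(X_n-\mathbb EX_n)\Big|>(1+\gamma)t\Big)\le2e^{-\min\{t^2/|S|,\,t\}/K}.
$$

*Proof.* We have $\mathbb EX_n=\int_{-N/2}^{N/2}w(n-x)|e_0^*e_x|^2dx$. The kernel has integral one and satisfies
$$
\frac{\sin^2\pi x}{\pi^2x^2}\le|e_0^*e_x|^2=\frac{\sin^2\pi x}{N^2\sin^2(\pi x/N)}\le\frac1{4x^2},\qquad|x|\le N/2. \tag{11}
$$
If $n$ is at circular distance $d$ from the nearest edge, it follows that $|\mathbb EX_n-w(n)|\le\gamma\min\{1,1/(2d)\}$. Summing proves the first claim.

Since the $e_n$ are orthonormal and $\Sigma\preceq(1+\gamma)I$, the sum $\sum_SX_n$ is a sum of $|S|$ independent exponential variables with means at most $1+\gamma$. The second claim is Bernstein's inequality for such sums. ∎

### B. Frequency Response of the Taper

Define
$$
f_N(s)=e^{i(N-1)\theta/2}\,\hat h(\theta),\qquad\theta=\frac{s}{\nu N}.
$$
This function is real, because $c_{n-1-t}=\bar c_t$. If the taper is built with a parameter $L'$, not necessarily the true one, a change of variables gives
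$$
\mathbb EQ_{L'}(x)=\frac1{1-e^{-L'}}\int_{-NL'/2}^{NL'/2}w(x+s/L')\,f_N(s)^2\,ds. \tag{12}
$$

**Lemma 7.** *Suppose $M\le N/2$.*

*(a) If $\nu\ge1$, then $f_N(s)\ge e^{-1/2}(s/4)^k/(k!(k+1)!)$ for all $0\le s\le\nu$ and all integers $k\ge0$.*

*(b) Under the assumptions of Theorem 4, $f_N\to\varphi_\gamma$ locally uniformly.*

*Proof.* With $c_{-1}=c_n=0$, definition (3) gives
$$
t(n-t)(c_t-c_{t-1})=i\nu\big(tc_t+(n-t)c_{t-1}\big),\qquad0\le t\le n.
$$
Multiply by $e^{-i(t-n/2)\theta}$ and sum over $t$. For $y(\theta)=2\sin(\theta/2)e^{i(n-1)\theta/2}\hat c(\theta)/n$, the result is
$$
y''+\nu y'=\Big(\frac{\nu n}2\cot\frac\theta2-\frac{n^2}4\Big)y,\qquad y(0)=0,\quad y'(0)=1.
$$
Hence, for $|\theta|<2\pi$, the function $F(s)=e^{\nu\theta/2}y(\theta)/\theta$ satisfies $(sF)''=A_NF$ and $F(0)=1$, where
$$
A_N(s)=\frac nN\,\frac\theta2\cot\frac\theta2+\frac{s(\nu^2-n^2)}{4\nu^2N^2}.
$$
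Equivalently,
$$
F(s)=1+\int_0^s(1-r/s)A_N(r)F(r)\,dr. \tag{13}
$$
The response of the taper is
$$
f_N(s)=\Big(\cos\frac\theta2+\frac\nu M\sin\frac\theta2\Big)^M\cdot\frac{\theta/2}{\sin(\theta/2)}\cdot e^{-\nu\theta/2}\cdot F(s). \tag{14}
$$

In case (a), $0\le\theta\le1/N\le\nu/M$, so $\tan(\theta/4)\le\nu/M$. The first two factors in (14) are therefore at least one, and the third is at least $e^{-1/2}$. Also, $A_N\ge(n/N)(0.9-0.25)\ge1/4$. Every term of the Picard series for (13) is thus nonnegative, and the $k$-th term is at least $(s/4)^k/(k!(k+1)!)$.

In case (b), the first three factors in (14) tend to one and $A_N$ tends to the coefficient in (7), all locally uniformly. If $|A_N|\le A$ on a compact interval containing zero, the $k$-th Picard term is bounded there by $(A|s|)^k/(k!(k+1)!)$. We may therefore pass to the limit term by term. ∎

### C. Upper Bound

*Step 1.* Every block average has mean at most $1+\gamma$, and for large $N$ some block lies inside the band. By Lemma 6, $|\log B-L|\le N^{-1/8}$ except with probability $Ke^{-N^{1/4}/K}$. The errors of the algorithm are always $O(N)$, so the exceptional event is negligible.

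Outside this event, $\tilde L$ belongs to the deterministic set $\mathcal L$ of positive multiples of $N^{-1/8}$ within $2N^{-1/8}$ of $L$. This set has at most five elements. It therefore suffices to bound the fourth moment when $\tilde L$ is a fixed element of $\mathcal L$. In that case, $L_*$ is within a factor $K$ of $\min\{L,N\}$.

*Step 2.* We claim that
$$
\mathbb P(|\tilde b-b|>d)\le Ke^{-d/K}. \tag{15}
$$
The threshold $(1+e^{\tilde L})/2$ lies between $1$ and $1+\gamma$, at distance at least $(1+\gamma)/K$ from each. Consider the objective of Step 2 on an interval of length $j$. By Lemma 6, it is positive if the interval is inside the band, and negative if it is outside, except with probability $Ke^{-j/K}$.

Put $b'=\lceil b\rceil$, and suppose that $[\tilde a,\tilde b)$ contains a bin of the band. If $\tilde b=b'+j$ with $j\geq1$, optimality forces a nonnegative objective on $[b',b'+j)$. If $\tilde b=b'-j$, it forces a nonpositive objective on the in-band interval $[b'-j,b')$. Each event has probability at most $Ke^{-j/K}$.

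If $[\tilde a,\tilde b)$ misses the band, then some out-of-band interval has an objective at least that of the whole band. The latter has mean at least $(1+\gamma)N/K$. By Lemma 6, this event has probability at most $KN^2e^{-N/K}$. Summing these bounds proves (15).

*Step 3.* If $L_*<2\pi$, then $|\check b-\tilde b|\le K$ and (15) finishes the proof. Assume $L_*\ge2\pi$. On the event $|\tilde b-b|>L_*$, we have $L_*|\check b-b|\le3|\tilde b-b|^2$, which has bounded moments by (15).

It remains to treat the event $\mathcal A=\{|\tilde b-b|\le L_*\}$. Put
$$
x_j=\frac{\lceil L_*b\rceil-j}{L_*},\qquad E_j=e^{-\tilde L}Q_{L_*}(x_j).
$$
Each $E_j$ is exponentially distributed. On $\mathcal A$, the point $x_0$ is a candidate in Step 3. Hence $\check b=x_T$ for an index $T$ with
$$
|T|\le3L_*^2,\qquad E_T-T\le E_0. \tag{16}
$$

Since $x_0\ge b$ and $L_*\le L+2N^{-1/8}$, the true normalized spectrum is at most $K$ times the one with band $[a,x_0)$ and parameter $L_*$. Lemma 1 then gives $\mathbb EE_0\le K$.

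For $2\le j\le3L_*^2$, the interval $[x_j,b)$ lies in the band. By (12) and Lemma 7(a) with $k=7$,
$$
\mathbb EE_j\ge\frac1K\int_0^{\min\{j-1,\,L_*/2\pi\}}s^{14}\,ds\ge\frac{j^7}K,
$$
because the upper limit is at least $\sqrt j/K$. Now (16) gives $-T\le E_0$ on $\mathcal A$ and, for $j\ge2$,
$$
\mathbb P(T=j,\mathcal A)\le\mathbb P(E_0>j)+\mathbb P(E_j\le2j)\le e^{-j/K}+Kj^{-6}.
$$
Thus $\mathbb E[T^4;\mathcal A]\le K$. Since $L_*|\check b-b|\le|T|+1$, the upper bound follows.

### D. Lower Bound

We use the van Trees inequality [13] with a squared-cosine prior. For a smooth family whose parameter ranges over an interval of length $d$, it states that every estimator has maximal mean-squared error at least $(\sup\mathcal I+4\pi^2/d^2)^{-1}$.

Fix $a=\eta N$ and let $b$ range over $[N/2,3N/4]$. Then
$$
\rho_N(\gamma)^2\ge\big(\sup\mathcal I+64\pi^2/N^2\big)^{-1}. \tag{17}
$$
If $M>N/2$, then $L\ge N/K$. Parts (a) and (c) of Theorem 2 therefore give $\sqrt{\mathcal I}\le K\min\{L,N\}$ in all cases, which completes the proof. ∎

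## Appendix D: Proof of Theorem 4

In this appendix, $L=L_N$. Take any sequence $(a,b)\in\Theta_N$ of true parameters, and define
$$
Z_N(r)=p_{a,b+r/L}(Y)/p_{a,b}(Y).
$$

### A. Asymptotic Likelihood Function

**Lemma 8.** *On every compact interval, $\log Z_N\to\log Z$ in law for the uniform norm, and*
$$
\tilde J(b+r/L)-\tilde J(b)-\log Z_N(r)\to0
$$
*uniformly in probability.*

*Proof.* We first check that
$$
\int_{\mathbb R}\big(\gamma^{-1}+1_{\{s<0\}}\big)\varphi_\gamma(s)^2\,ds=1. \tag{18}
$$
For $\gamma=\infty$, we have $\varphi_\infty(-s)=J_1(2\sqrt s)/\sqrt s$, where $J_1$ is the Bessel function. Then (18) is the classical identity $\int_0^\infty J_1(z)^2z^{-1}dz=1/2$.

For finite $\gamma$, hold the SNR fixed. By (6) and Parseval's identity, $\hat h(2\pi x/N)1_{\{|x|\le N/2\}}$ converges pointwise and its norm converges to that of the limit. It therefore converges in $L^2(\mathbb R)$. By Lemma 7(b), the limit has modulus $|\varphi_\gamma(Lx)|$. By (5), $\mathbb EQ_L(b)/(1+\gamma)\to1$. Passing to the limit in (12) gives (18).

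Next, use the spectral representation of $Y$, absorbing a unimodular factor into $W$. The process $Q_L(b+r/L)/(1+\gamma_N)$ has the same law as $|U_N(r)|^2$, where
$$
U_N(r)=\int_{-NL/2}^{NL/2}\big(w(b+s/L)/\gamma_N\big)^{1/2}f_N(s-r)\,dW(s).
$$
By Lemma 7(b), the integrand converges almost everywhere to that of $U(r)$. Apply Lemma 1 to the band $[a,b+r/L)$, and then correct for the segment between the two edges. This gives
$$
\mathbb E|U_N(r)|^2\le\frac N{N-M}+\int_0^{-r}f_N^2\ \longrightarrow\ 1+\int_0^{-r}\varphi_\gamma^2=\mathbb E|U(r)|^2,
$$
where the integrals are signed and the last equality uses (18). Pointwise convergence and this bound on the norms imply $\mathbb E|U_N(r)-U(r)|^2\to0$. The variances are locally bounded. Hence $\int_0^r(|U_N|^2-1)\to\log Z(r)$ locally uniformly in probability.

It remains to compare the chirped powers with the score. Let $x=b+s/L$ with $s$ bounded, and let $\omega$ be the weight for the band $[a,x)$ at the true SNR. Let $L'\in\mathcal L\cup\{L\}$. Replacing $L$ by $L'$ changes both $\omega$ and $\beta=\int_0^1e^{-Lt}dt$ by a factor of at most $e^{|L-L'|}$. By Lemma 1, the taper with parameter $L'$ therefore satisfies (10) with $\epsilon=o(1)$, when the covariance of $Y$ is $\Sigma_{a,x}$.

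The true covariance satisfies $\Sigma_{a,b}\preceq e^{2|s|}\Sigma_{a,x}$. This is immediate if $x\ge b$. If $x<b$, all eigenvalues of $\Sigma_{a,x}^{-1}\Sigma_{a,b}$ are at least one, and their product is $\exp\int_x^b\lambda\le e^{2|s|}$. So the variances in (9) and (10) increase by at most a bounded factor under the true law. It follows that, locally uniformly in $s$,
$$
\mathbb E\Big|\frac1L\partial_x\log p_{a,x}(Y)-\frac{L'}L\big(e^{-L'}Q_{L'}(x)-1\big)\Big|\to0 .
$$
Integrate over $s$. The choice $L'=L$ proves the first claim. The second follows because $L_*=\tilde L\in\mathcal L$ with probability tending to one, and $|\mathcal L|\le5$. ∎

### B. Lower Bound

For a bounded interval $S$, let $\Pi_S$ be the probability measure on $S$ with density proportional to $Z$. Let $\xi_S$ be its mean. For $|t|<1$ and $A>0$, put $S_t=[-A(1+t),A(1-t)]$.

Fix $a=\eta N$, and draw $b=5N/8+At/L$ with $t$ uniform on $(-1,1)$. In the coordinate $r=L(x-b)$, the posterior has density proportional to $Z_N$ on $S_t$.

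Let $b'$ be a draw from the posterior. The pairs $(b',Y)$ and $(b,Y)$ have the same law. Theorem 3 therefore gives
$$
L^4\,\mathbb E|b'-b|^4\le16L^4\,\mathbb E|\check b-b|^4\le K.
$$
By Lemma 8 and bounded convergence,
$$
\frac12\int_{-1}^1\mathbb E\int r^4\,d\Pi_{S_t}\,dt\le K\qquad\text{for every }A.
$$
On the event $\int Z=\infty$, the inner integral tends to infinity as $A\to\infty$. By Fatou's lemma, this event has probability zero, and the measure $\Pi$ with density $Z/\int Z$ satisfies
$$
\mathbb E\int r^4\,d\Pi\le K. \tag{19}
$$
In particular, $\xi$ is well defined and $\kappa(\gamma)<\infty$.

The minimax risk is at least the Bayes risk, which is attained by the posterior mean. Lemma 8 thus gives
$$
\liminf_{N\to\infty}L^2\rho_N(\gamma_N)^2\ge\frac12\int_{-1}^1\mathbb E\,\xi_{S_t}^2\,dt .
$$
As $A\to\infty$, we have $\xi_{S_t}\to\xi$ almost surely. By Fatou's lemma, the left side is at least $\kappa(\gamma)^2$.

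### C. Upper Bound

Let $\check r=L(\check b-b)$, so that $\mathbb E\check r^4\le K$. As before, the event $\tilde L\notin\mathcal L$ is negligible. On the event $|\check r|>R/3$, for large $N$,
$$
L|\hat b-b|\le|\check r|+2R\le7|\check r| .
$$
This event therefore contributes at most $K/R^2$ to $L^2\mathbb E(\hat b-b)^2$.

On the event $|\check r|\le R/3$, for large $N$, the window of Step 4 in the coordinate $r$ is an interval $S$ with
$$
[-R/2,R/2]\subseteq S\subseteq[-3R/2,3R/2].
$$
The supremum of $|\xi_S|$ over such intervals is a bounded, uniformly continuous functional of $\log Z$ on $[-3R/2,3R/2]$. By Lemma 8, the contribution of this event is asymptotically at most $\mathbb E\sup_S\xi_S^2$. For each such $S$,
$$
|\xi-\xi_S|=\Big|\int_{S^c}(r-\xi_S)\,d\Pi\Big|\le4\int_{|r|>R/2}|r|\,d\Pi .
$$
By Jensen's inequality and (19), the right side has second moment at most $K/R^2$. Combining the two events,
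$$
\limsup_{N\to\infty}L\big(\mathbb E(\hat b-b)^2\big)^{1/2}\le\kappa(\gamma)+K/R .
$$
The sequence $(a,b)$ was arbitrary, so the bound holds for the supremum over $\Theta_N$. Letting $R\to\infty$ proves that $L\rho_N(\gamma_N)\to\kappa(\gamma)$. Finally, (17) and Theorem 2(a) give $\kappa(\gamma)\ge1$. ∎

## Appendix E: Proof of Theorem 5

Let $(\hat S,\hat\gamma)$ maximize (2), and let $S_0=[a,b)\cap\mathbb Z$. We first show that $\hat\gamma\to\gamma$ in probability. Passing to a subsequence, we may assume that $a/N$ and $b/N$ converge. By Lemma 6, uniformly over intervals $S$ and in probability,
$$
\sum_{n\in S}X_n=|S|+\gamma|S\cap S_0|+o(N).
$$
The function $\max_{\gamma'\ge0}J(S,\gamma')$ is 1-Lipschitz in this sum. With $\psi(x)=x-1-\log x$, it therefore equals, up to $o(N)$,
$$
|S|\,\psi\Big(1+\gamma\frac{|S\cap S_0|}{|S|}\Big)\le|S\cap S_0|\,\psi(1+\gamma).
$$
By strict convexity, equality requires $S\subseteq S_0$ or $S\cap S_0=\emptyset$. After division by $N$, the limiting objective is thus a continuous function of the rescaled endpoints, uniquely maximized at the true band. Hence the endpoints of $\hat S$ have error $o(N)$, and
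$$
1+\hat\gamma=\max\Big\{1,\ |\hat S|^{-1}\sum_{n\in\hat S}X_n\Big\}\to1+\gamma .
$$

Let $V$ be the sum of $X_n$ over the $D$ integers in $[b+D,b+2D)$. Suppose that $|\hat b_{\rm ML}-b|\le D$. Then $\hat S$ contains none of these bins, and extending it to include all of them adds at most $3D$ bins. The extension cannot increase $J(\cdot,\hat\gamma)$, so
$$
\frac{\hat\gamma}{1+\hat\gamma}V\le3D\log(1+\hat\gamma).
$$
Since $\hat\gamma\to\gamma\ge1$, this implies $V\le7DL$ outside an event of vanishing probability.

On the other hand, for large $N$, (11) gives
$$
\mathbb EV\ge D\gamma\int_{2D}^{4D}\frac{\sin^2\pi x}{\pi^2x^2}\,dx\ge\frac{\gamma}{16\pi^2}.
$$
The variable $V$ is a sum of independent exponential variables, so $\mathbb Ee^{-V/u}\le(1+\mathbb EV/u)^{-1}$ for $u>0$. Hence $\mathbb P(V\le u)\le eu/\mathbb EV$. Taking $u=7DL$ proves the theorem with $C=112\pi^2e$. ∎

## References

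[1] A. Rasteh and S. Rangan, "Computationally efficient signal detection with unknown bandwidths," *IEEE Open J. Commun. Soc.*, vol. 7, pp. 997–1018, 2026; arXiv:2504.09342.

[2] D. C. Rife and R. R. Boorstyn, "Single-tone parameter estimation from discrete-time observations," *IEEE Trans. Inf. Theory*, vol. 20, 1974.

[3] Y. Kim, A. Rasteh, S. Rangan, and J. Choi, "Efficient upper mid-band spectrum sensing with multiple signals," arXiv:2607.02982, 2026.

[4] M. Taniguchi, "Non-regular estimation theory for piecewise continuous spectral densities," *Stochastic Process. Appl.*, vol. 118, 2008.

[5] I. A. Ibragimov and R. Z. Has'minskii, *Statistical Estimation: Asymptotic Theory*. Springer, 1981.

[6] A. Foulquié Moreno, A. Martínez-Finkelshtein, and V. L. Sousa, "Asymptotics of orthogonal polynomials for a weight with a jump on $[-1,1]$," *Constr. Approx.*, vol. 33, 2011; arXiv:0904.2514.

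[7] A. Borodin and G. Olshanski, "Infinite random matrices and ergodic measures," *Commun. Math. Phys.*, vol. 223, 2001.

[8] T. Bothner, P. Deift, A. Its, and I. Krasovsky, "On the asymptotic behavior of a log gas in the bulk scaling limit in the presence of a varying external potential I," *Commun. Math. Phys.*, vol. 337, 2015.

[9] C. Charlier and T. Claeys, "Asymptotics for Toeplitz determinants: Perturbation of symbols with a gap," *J. Math. Phys.*, vol. 56, 2015.

[10] A. Máté, P. Nevai, and V. Totik, "Szegő's extremum problem on the unit circle," *Ann. of Math.*, vol. 134, 1991.

[11] D. S. Lubinsky, "A new approach to universality limits involving orthogonal polynomials," *Ann. of Math.*, vol. 170, 2009.

[12] R. Dahlhaus, "Small sample effects in time series analysis: A new asymptotic theory and a new estimate," *Ann. Statist.*, vol. 16, 1988.

[13] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: A Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.
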